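\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\fF}{{\mathfrak F}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\bfL}{{\mathbf L}}
\newcommand{\eins}{\mathbbm 1}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\THB}{\mathrm{TH}}
\newcommand{\STAB}{\mathrm{STAB}}

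\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Lov\'asz Number and the Fidelity of One-Way Entanglement Distillation from Finite Compound Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-way entanglement distillation from a compound source generated by finitely many states, each
of which is distillable when it is known. Two of the states are in conflict if no single protocol distills
from both at a positive rate. We show that every point of the Lov\'asz theta body of the conflict graph is an
achievable vector of fidelities, for target states whose Schmidt rank grows without bound at rate zero. If the
conflicts are robust, which arbitrarily weak noise ensures, no other vector is achievable. The optimal
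worst-case fidelity is then the reciprocal of the Lov\'asz number of the complementary graph. At positive
rates the theta body is an outer bound even without robustness, and this bound is tight for perfect graphs.
We also determine the optimal recovery fidelities for a large quantum secret under an arbitrary access
structure, with shares of unrestricted size. We show by example that a fidelity close to $1/2$ is possible
where a random choice among reliable protocols covers the worst state with arbitrarily small probability.
\end{abstract}

\section{Introduction}
Entanglement distillation turns many outputs of a bipartite source into a maximally entangled state by local
operations and classical communication (LOCC). For a known memoryless source and communication from $A$ to
$B$, the optimal rate was found in \cite{devetak05}. Bjelakovi\'c, Boche and Jan{\ss}en
\cite{bjelakovic13,boche14} extended this result to compound and arbitrarily varying sources, where the
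parties know only a set of possible states.

Uncertainty can be very costly in the one-way setting, because $A$ sees nothing but her own marginal. There
are two states which each contain a perfect ebit, while the compound source they generate has capacity zero
\cite[Proposition 2.16]{bergh26}. We call such a pair a \emph{conflict}. The recent universal protocols of
\cite{takagi26,tirone26} avoid the obstacle by communication from $B$ to $A$. Without it, one conflict makes
the capacity vanish, and the capacity formula says nothing about what can still be done. It also does not say
how much backward communication is needed.

The obvious strategy is to choose at random a subset of the states which can be served reliably, and to run a
protocol for this subset. Randomization of this kind governs classical compound channels at non-vanishing
average error \cite{ahlswede69}. In our setting it leads to the stable set polytope of the graph $G$ of
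conflicts.

In this work we show that one can do much better, and we determine how much. Let the source be generated by
finitely many individually distillable states, and require that the Schmidt rank of the target state tend to
infinity. Then the whole theta body of $G$ \cite{lovasz79,groetschel86} is achievable. If the conflicts are
robust, the theta body is exactly the set of achievable fidelity vectors, and the optimal worst-case fidelity
is $1/\vartheta(\overline G)$. It thus depends on the source only through $G$, and is given by a semidefinite
program once $G$ is known. Robustness fails only on a null set and is produced by arbitrarily weak noise, but
it cannot be omitted. For robust sources it also follows that $\log\vartheta(\overline G)$ backward bits, up
to an additive term depending only on the desired fidelity, are necessary and sufficient for this task.

The protocols which reach the theta body produce about $\log l$ ebits from $l$ source outputs. For protocols
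of positive rate we prove the same outer bound without assuming robustness. It is attained if $G$ is perfect.
For other graphs we do not decide whether it can be attained at a positive rate.

The direct part builds on quantum secret sharing \cite{cleve99}, whose relation to compound models is also
studied in \cite{lalou25}. Sets of players can all recover a quantum secret if and only if they intersect
pairwise \cite{gottesman00,haydenmay16}. We extend this theorem to arbitrary families of sets. Our code is a
weighted relative of the continuous variable replication codes of \cite{hayden16}, combined with the usual
one-photon encoding, which turns loss into erasure. That the theta body describes the probabilities of
pairwise exclusive quantum events is known from the study of contextuality \cite{cabello14}. The main work in
the converse is to show that successful distillation from two conflicting states is such a pair of events,
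although nothing is assumed beyond a vanishing capacity and robustness or a positive rate.

\section{Notation and conventions}
Hilbert spaces have finite dimension, except for the oscillators in the proof of Lemma \ref{lem:code}. We
write $\cL(\hr)$ for the operators and $\cS(\hr)$ for the states on $\hr$. The channels from $\cL(\hr)$ to
$\cL(\cK)$ form the set $\cC(\hr,\cK)$. An \emph{operation} is a trace-nonincreasing completely positive (cp)
map, and an \emph{instrument} is a finite family of operations whose sum is a channel. The adjoint of a
channel $\cN$ is $\cN^\ast$, and $\cN^c$ is a complementary channel. Identity maps and identity tensor factors
are usually omitted. The operator norm is $\|\cdot\|$, the completely bounded norm is $\|\cdot\|_{cb}$, and
$\log$ has base two.

The maximally entangled state on $\bbC^K\otimes\bbC^K$ is $\phi_K$, and $F(\omega,\phi_K):=\tr(\omega\phi_K)$.
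The coherent information $I_c(X\rangle Y,\omega):=S(\omega_Y)-S(\omega_{XY})$ is convex in $\omega$ and does
not increase under channels on $Y$. It is continuous with a modulus depending only on $\dim\hr_X$
\cite{alicki04}. Weak monotonicity states that
\begin{align}
 I_c(X\rangle Y,\omega)+I_c(X\rangle Z,\omega)\leq 0, \label{weak_mon}
\end{align}
with equality if $\omega_{XYZ}$ is pure. For a state on $\bbC^K\otimes\bbC^K$, twirling to an isotropic state
and convexity give
\begin{align}
 I_c(X\rangle Y,\omega)\geq \bigl(2F(\omega,\phi_K)-1\bigr)\log K-1. \label{fano}
\end{align}
For a graph $G$, adjacency is written $s\sim t$, and $\overline G$ is the complementary graph.

\section{Basic definitions}
Let $\cX=\{\rho_s\}_{s\in\bfS}\subset\cS(\hr_{AB})$ be a finite set of distinct states. The compound source
$\cX$ emits $\rho_s^{\otimes l}$ for an unknown $s$. An \emph{$(l,K)$-protocol} is a channel
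$\cD=\sum_m\cT_m\otimes\cR_m$, where $\{\cT_m\}$ is an instrument from $\hr_A^{\otimes l}$ to $\bbC^K$ and
$\cR_m\in\cC(\hr_B^{\otimes l},\bbC^K)$. The output system of $A$ is called $R$.

The one-way distillation capacity $D_\rightarrow(\cX)$ is the supremum of the rates
$\liminf_l\frac1l\log K_l$ of $(l,K_l)$-protocols whose fidelity with $\phi_{K_l}$ tends to one for every $s$.
By \cite[Theorem 8]{bjelakovic13} (see also \cite{boche14}),
\begin{align*}
 D_\rightarrow(\cX)=\lim_{k\rightarrow\infty}\frac1k\sup_{\cT}\min_{s\in\bfS}D^{(1)}(\rho_s^{\otimes k},\cT).
\end{align*}
Here $\cT$ runs over the instruments on $\hr_A^{\otimes k}$, and $D^{(1)}$ is the coherent information from the
output of $\cT$ to the systems of $B$ together with the outcome of $\cT$. Since $D^{(1)}$ is additive for
product instruments on product states,
\begin{align}
 D_\rightarrow(\cX)>0\quad\Longleftrightarrow\quad
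 \min_{s\in\bfS}D^{(1)}(\rho_s^{\otimes k},\cT)>0\ \text{ for some $k$ and $\cT$}. \label{positivity}
\end{align}
In particular, positive capacity is an open condition on the states. We call $\rho$ \emph{distillable} if
$D_\rightarrow(\{\rho\})>0$.

\begin{definition}
 A vector $f\in[0,1]^{\bfS}$ is an \emph{achievable fidelity vector} for the compound source $\cX$ if there is
 a sequence $\{\cD_l\}_{l\in\bbN}$ of $(l,K_l)$-protocols such that
 \begin{enumerate}
  \item $\lim_{l\rightarrow\infty}K_l=\infty$,
  \item $\liminf_{l\rightarrow\infty}F(\cD_l(\rho_s^{\otimes l}),\phi_{K_l})\geq f_s$ for each $s\in\bfS$.
 \end{enumerate}
 These vectors form the set $\fF(\cX)$. Those achievable with $\liminf_l\frac1l\log K_l>0$ form the set
 $\fF^+(\cX)$. The \emph{optimal worst-case fidelity} is $F_\rightarrow(\cX):=\sup_{f\in\fF(\cX)}\min_s f_s$.
\end{definition}

For $0<\delta<1$ we use the noisy version
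\begin{align*}
 \rho^{(\delta)}:=(1-\delta)\rho+\delta\,\rho_A\otimes\rho_B
\end{align*}
of a state $\rho$. Party $A$ can produce it from $\rho$ by replacing her system with $\rho_A$ with probability
$\delta$.

\begin{definition}
 Two distillable states $\rho,\sigma$ are \emph{in conflict} if $D_\rightarrow(\{\rho,\sigma\})=0$. The conflict
 is \emph{robust} if $\rho=\tilde\rho^{(\delta)}$ and $\sigma=\tilde\sigma^{(\delta)}$ for some $0<\delta<1$ and
 states $\tilde\rho,\tilde\sigma$ which are in conflict. For a finite set $\cX$ of distillable states, the
 \emph{conflict graph} has vertex set $\bfS$ and the conflicts as edges. We call $\cX$ \emph{robust} if all its
 conflicts are robust.
\end{definition}

States in conflict have the same $A$-marginal. Otherwise $A$ could identify the state from $\lceil\sqrt l\,\rceil$
outputs, announce it, and run the corresponding protocol on the rest.

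\begin{definition}[\cite{lovasz79,groetschel86}]\label{def:theta}
 The \emph{theta body} $\THB(G)$ of a graph $G$ on $\bfS$ consists of all $f\in[0,1]^{\bfS}$ for which there are
 unit vectors $w$ and $u_s$, $s\in\bfS$, in a real Euclidean space with
 \begin{align*}
  \langle u_s,u_t\rangle=0\quad(s\sim t),\qquad f_s\leq\langle w,u_s\rangle^2\quad(s\in\bfS).
 \end{align*}
 The \emph{stable set polytope} $\STAB(G)$ is the convex hull of the indicator vectors of the independent sets.
\end{definition}

Lov\'asz's definition of $\vartheta$ reads $\max_{f\in\THB(G)}\min_sf_s=1/\vartheta(\overline G)$. One has
$\STAB(G)\subset\THB(G)$, with equality if and only if $G$ is perfect \cite{groetschel86}.

\section{Optimal Fidelities for Compound Sources}
In this section we state the main result and prove its direct parts. The converse parts are proved in Section
\ref{sect:converse}.

\begin{theorem}\label{thm:main}
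 Let $\cX$ be a finite set of distillable states with conflict graph $G$.
 \begin{enumerate}
  \item $\THB(G)\subset\fF(\cX)$. The Schmidt ranks $K_l$ can be taken of order $l/\log l$.
  \item If $\cX$ is robust, then
  \begin{align*}
   \fF(\cX)=\THB(G)\qquad\text{and}\qquad F_\rightarrow(\cX)=\frac1{\vartheta(\overline G)}.
  \end{align*}
  \item Whether or not $\cX$ is robust, $\STAB(G)\subset\fF^+(\cX)\subset\THB(G)$. The three sets coincide if
  $G$ is perfect.
 \end{enumerate}
\end{theorem}

The next statement shows that robustness is a mild condition.

\begin{proposition}\label{prop:robust}
 \begin{enumerate}
  \item If $\{\rho_s\}_{s\in\bfS}$ is a finite set of distillable states, then for all small enough $\delta>0$
  the set $\{\rho_s^{(\delta)}\}_{s\in\bfS}$ consists of distillable states, has the same conflict graph, and is
  robust.
  \item Among the pairs of states with a given invertible $A$-marginal, the conflicts which are not robust form
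  a Lebesgue null set.
 \end{enumerate}
\end{proposition}
\begin{proof}
 By (\ref{positivity}), single states and pairs of positive capacity keep this property for small $\delta$. A
 pair with equal $A$-marginals and capacity zero keeps capacity zero, because $A$ can add the noise without
 knowing the state. This proves 1). For 2), let $C$ be the compact set of pairs with the given marginal and
 capacity zero. Adding noise is an affine map which sends $C$ onto a subset $C^{(\delta)}\subset C$, and its
 determinant tends to one as $\delta\rightarrow0$. A conflict in $C^{(\delta)}$ is robust, since a state is
 distillable if its noisy version is. The volume of $C\setminus C^{(\delta)}$ tends to zero.
\end{proof}

For the direct part, call a subset of $\bfS$ a \emph{link} if it is a singleton or a pair of non-adjacent
vertices, and let $\bfL$ be the set of links. Each link has positive capacity, so $A$ can send a quantum system
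which arrives whenever the true $s$ belongs to that link. The following code has one share for each link.

\begin{lemma}\label{lem:code}
 Let $f\in\THB(G)$. For each $K\geq2$ there are a channel $\cV_K\in\cC(\bbC^K,\bigotimes_{\lambda\in\bfL}\hr_\lambda)$
 with $\dim\hr_\lambda=K^{2K}$, and operations $\cR_{K,s}$ with output $\bbC^K$ which use only the factors with
 $s\in\lambda$, such that
 \begin{align*}
  \lim_{K\rightarrow\infty}\bigl\|(\mathrm{id}\otimes\cR_{K,s}\circ\cV_K)(\phi_K)-f_s\phi_K\bigr\|_1=0
  \qquad(s\in\bfS).
 \end{align*}
\end{lemma}
\begin{proof}
 We may assume $f\neq0$. It suffices to prove the assertion for $(1-\eta)f$ with arbitrary $0<\eta<1$, and then
 to let $\eta$ decrease slowly with $K$. Take vectors as in Definition \ref{def:theta} and replace $u_s$ by
 $\sqrt{1-\eta}\,u_s\oplus\sqrt\eta\,e_s$, with orthonormal $e_s$. The Gram matrix
 $g_{st}:=\langle u_s,u_t\rangle$ is now positive definite and still vanishes on the edges. Replacing $w$ by its
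 normalized projection onto the span of the $u_s$, we have
 \begin{align*}
  w=\sum_tc_tu_t,\qquad c^Tgc=1,\qquad a_s:=\langle w,u_s\rangle=(gc)_s,\qquad a_s^2\geq(1-\eta)f_s.
 \end{align*}
 Define $x_s,z_s\in\bbR^{\bfL}$ to vanish on the links not containing $s$, and on the others by
 \begin{align*}
  x_s(\lambda):=1,\qquad z_s(\{s,t\}):=g_{st}\quad(t\neq s),\qquad z_s(\{s\}):=1-\sum_{t\neq s}g_{st}.
 \end{align*}
 Then $x_s\cdot z_t=g_{st}$ for all $s,t$. For $s\sim t$ this holds because both sides vanish. With $X$ and $Z$
 the matrices having these vectors as columns, $X^TZ=g$. Let $\Pi$ be the orthogonal projection onto the
 orthogonal complement of the range of $Z$, and put $\Gamma:=Xg^{-1}X^T+\Pi$. Then
 \begin{align}
  \Gamma z_s=x_s\qquad(s\in\bfS). \label{gamma}
 \end{align}
 Moreover $\Gamma$ is positive definite, since $v^T\Gamma v=0$ implies $v=Zb$ and $gb=X^Tv=0$.

 We assign one oscillator to each link. With $x:=\sum_tc_tx_t$, consider the vectors
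 \begin{align*}
  \Omega(q):=\mathrm{const}\cdot\exp(-q^T\Gamma q/2),\qquad \Omega'(q):=\sqrt2\,(x\cdot q)\,\Omega(q)
 \end{align*}
 in $L^2(\bbR^{\bfL})$, with $\|\Omega\|=1$. They are orthogonal by parity, and
 $\|\Omega'\|^2=x^T\Gamma^{-1}x=c^Tgc=1$. Hence
 \begin{align*}
  V|k\rangle:=\Omega^{\otimes(k-1)}\otimes\Omega'\otimes\Omega^{\otimes(K-k)}\qquad(k=1,\dots,K)
 \end{align*}
 is an isometry. The share $\lambda$ consists of the $K$ oscillators labeled $\lambda$, one from each block.

 Fix $s$ and write $q=yz_s+q'$, where $y:=x_s\cdot q$ and hence $x_s\cdot q'=0$. This change of variables involves
 only the coordinates $\lambda\ni s$. It is therefore implemented by a unitary on the corresponding oscillators.
 By (\ref{gamma}),
 \begin{align*}
  q^T\Gamma q=y^2+q'^T\Gamma q'\qquad\text{and}\qquad x\cdot q=a_sy+x\cdot q'.
 \end{align*}
 With $h_0$ and $h_1(y)=\sqrt2\,yh_0(y)$ the first two Hermite functions, the unitary thus maps
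 \begin{align*}
  \Omega\mapsto h_0\otimes\chi_s,\qquad \Omega'\mapsto a_s\,h_1\otimes\chi_s+h_0\otimes\chi_s'
 \end{align*}
 for a unit vector $\chi_s$ and some vector $\chi_s'$. The decoder for $s$ applies it in each block and projects
 the $K$ oscillators with coordinate $y$ onto the subspace with exactly one excitation. This turns $V|k\rangle$
 into $a_s|1_k\rangle\otimes\chi_s^{\otimes K}$, where $|1_k\rangle$ has the excitation in block $k$. The second
 factor does not depend on $k$. After $|1_k\rangle$ is identified with $|k\rangle$, encoding and decoding
 together give $a_s^2$ times the identity channel. Scaling the decoder down gives the factor $(1-\eta)f_s$.

 It remains to make the shares finite. On each oscillator, measure whether the excitation number is below $K^2$,
 and prepare the ground state if it is not. Let $\cV_K$ be $V$ followed by these channels. In $\Omega$ and
 $\Omega'$, each oscillator has mean excitation number at most some $C<\infty$ independent of $K$. By Markov's
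 inequality and the union bound, all $K|\bfL|$ tests succeed on the encoded half of $\phi_K$ with probability at
 least $1-|\bfL|C/K$. By the gentle measurement lemma the state changes by $O(K^{-1/2})$ in trace norm. We
 restrict the decoders to the truncated spaces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, direct parts]
 Choose $r>0$ smaller than $D_\rightarrow(\{\rho_s\}_{s\in\lambda})$ for every link $\lambda$. Divide the $l$
 source outputs into $|\bfL|+1$ groups of equal size, discarding a remainder. On one group both parties perform
 informationally complete measurements and $A$ sends her outcomes. Then $B$ learns $s$ with probability tending
 to one. On the group assigned to $\lambda$ they run a protocol of rate $r$ for $\{\rho_s\}_{s\in\lambda}$.

 Party $A$ prepares $\phi_K$ locally, keeps one half as her output, and applies $\cV_K$ to the other half. She
 teleports the share $\lambda$ with the state obtained from group $\lambda$. A share has $2K\log K$ qubits, so
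 this is possible with $K=K_l:=\lfloor c'l/\log l\rfloor$ for a small constant $c'>0$ and large $l$. If the source
 state is $\rho_s$, all shares with $s\in\lambda$ arrive with vanishing error. The other shares undergo
 trace-preserving maps involving separate source outputs, and this does not affect the joint state of $R$ and
 the shares with $s\in\lambda$. Party $B$ applies $\cR_{K,s}$, completed to an instrument by an outcome
 ``failure'' with a fixed output state. By Lemma \ref{lem:code},
 \begin{align}
  \text{the unnormalized output in case of success is $f_s\phi_{K_l}+o(1)$ in trace norm.} \label{heralded}
 \end{align}
 This proves 1).

 For the first inclusion in 3), let $I$ be a nonempty independent set. The sets $\{\lambda:s\in\lambda\}$,
 $s\in I$, intersect pairwise. By \cite{gottesman00}, a qubit can therefore be encoded into finite-dimensional
 shares so that each of these sets recovers it exactly. Use this code on each of $\lfloor c''l\rfloor$ qubits in
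 place of $\cV_K$, with $c''>0$ small. The indicator vector of $I$ is then achieved at a positive rate. Letting
 $A$ choose $I$ at random and announce it gives $\STAB(G)$.
\end{proof}

\section{Converse Results for Compound Sources}\label{sect:converse}
Consider states with a common $A$-marginal. We restrict $\hr_A$ to its support and fix a purification $\psi$ of
the marginal on $\hr_{AA'}$, with $\hr_{A'}\simeq\hr_A$. Each of the states equals $\cN(\psi)$ for a unique
$\cN\in\cC(\hr_{A'},\hr_B)$, which we call its channel. The following proposition says that successful decoding
for two conflicting states is an asymptotically exclusive pair of events.

\begin{proposition}\label{prop:orth}
 Let $\rho,\sigma$ be in conflict, with channels $\cN,\cM$. Let $K_l\rightarrow\infty$ and
 $\cR_l,\cR_l'\in\cC(\hr_B^{\otimes l},\bbC^{K_l})$. Define operators on $\hr_R\otimes\hr_{A'}^{\otimes l}$ by
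 \begin{align*}
  P_l:=(\cR_l\circ\cN^{\otimes l})^\ast(\phi_{K_l}),\qquad P_l':=(\cR_l'\circ\cM^{\otimes l})^\ast(\phi_{K_l}).
 \end{align*}
 If the conflict is robust, or if $\liminf_l\frac1l\log K_l>0$, then $\|P_l'P_l\|\rightarrow0$.
\end{proposition}

A monogamy bound of the form $P_l+P_l'\leq(1+o(1))\eins$, in the spirit of the pretty strong converse
\cite{morgan14}, would not be enough. It allows fidelity $1/2$ at every vertex of every graph. Our proof has
three ingredients. The first shows that a conflict makes the environment of one channel at least as good as the
receiver of the other. We use the protocols for the single states as side channels, in a role like that of the
symmetric side channels of \cite{smith08}.

\begin{lemma}\label{lem:compare}
 Let $\rho,\sigma$ be in conflict, with channels $\cN,\cM$, and let $E$ be the output system of $\cN^c$. For each
 $l$ and each state $\omega$ on $\hr_R\otimes\hr_{A'}^{\otimes l}$,
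 \begin{align*}
  I_c\bigl(R\rangle B^l,\cM^{\otimes l}(\omega)\bigr)\leq I_c\bigl(R\rangle E^l,(\cN^c)^{\otimes l}(\omega)\bigr).
 \end{align*}
\end{lemma}
\begin{proof}
 Let $\xi$ purify $\omega$ with an additional system $W$, and put
 \begin{align*}
  a:=I_c(R\rangle WB^l,\cN^{\otimes l}(\xi)),\qquad b:=I_c(R\rangle B^l,\cM^{\otimes l}(\xi)).
 \end{align*}
 By the equality case of (\ref{weak_mon}), the assertion is $a+b\leq0$. Suppose that $a+b>0$.

 Since $\psi$ has full Schmidt rank, there is a contraction from $\hr_A^{\otimes l}$ to $\hr_{RW}$ which turns
 $\psi^{\otimes l}$ into $\xi$ with some probability $p>0$. Complete it to an instrument whose other outcome
 prepares a fixed pure product state on $RW$. Party $A$ applies this instrument to $n$ blocks, where
 $np(a+b)\geq3$, and announces the outcomes. We again write $R$ and $W$ for the collected systems. For the source
 $\rho$, with $W$ counted on the side of $B$, the coherent information is $npa$. For the source $\sigma$, without
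 $W$, it is $npb$.

 Choose an integer $j$ with $npa-j\geq1$ and $npb+j\geq1$. Party $A$ prepares $|j|$ ebits locally and adds one half
 of each to $R$. She adds the other halves to $W$ if $j<0$, and puts them into a new system $W'$ if $j>0$. The
 coherent information is now $npa-j$ for $\rho$ if $B$ is given $W$, and $npb+j$ for $\sigma$ if $B$ is given $W'$.

 On further source outputs, $A$ runs her part of a distillation protocol for $\rho$ and performs the teleportation
 measurement on $W$. She does the same for $\sigma$ and $W'$. All her actions form one instrument $\cT$ on some
 number $k$ of outputs. From its outcome and his systems, $B$ can recover $W$ if the source is $\rho$, and $W'$ if
 it is $\sigma$. The errors can be made arbitrarily small while $\dim\hr_R$ stays fixed. By data processing and
 continuity, $D^{(1)}(\rho^{\otimes k},\cT)$ and $D^{(1)}(\sigma^{\otimes k},\cT)$ are then both at least $1/2$.
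 By (\ref{positivity}), this contradicts the conflict.
\end{proof}

The second ingredient converts coherent information into a test which is nearly orthogonal to successful decoding
on any other system.

\begin{lemma}\label{lem:test}
 Let $\dim\hr_R=K\geq2$ and $0<\epsilon<1$.
 \begin{enumerate}
  \item For each $\omega\in\cS(\hr_{RE})$ there is an operator $0\leq q\leq\eins$ on $\hr_{RE}$ with
  \begin{align*}
   \tr_Rq\leq K^{1-\epsilon}\eins\qquad\text{and}\qquad
   I_c(R\rangle E,\omega)+(1-\epsilon)\log K\leq3\log K\cdot\tr(\omega q).
  \end{align*}
  \item If $0\leq q\leq\eins$ acts on $\hr_{RE}$ and $p=\cR^\ast(\phi_K)$ acts on $\hr_{RB}$, where
  $\cR\in\cC(\hr_B,\bbC^K)$, then $\|qp\|^2\leq\|\tr_Rq\|/K$ on $\hr_{RBE}$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 1) We work on the support of $\omega_E$ and extend $q$ by zero. Put
 \begin{align*}
  \nu:=K^{\epsilon-1}\eins\otimes\omega_E,\qquad H:=\log(\omega+\nu)-\log\nu,\qquad q:=H/(3\log K).
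 \end{align*}
 Since $\omega\leq K\,\eins\otimes\omega_E\leq K^2\nu$, operator monotonicity of the logarithm gives
 $0\leq H\leq\log(1+K^2)\eins\leq3\log K\cdot\eins$. It also gives
 \begin{align*}
  \tr(\omega H)\geq\tr\,\omega(\log\omega-\log\nu)=I_c(R\rangle E,\omega)+(1-\epsilon)\log K.
 \end{align*}
 The operator Jensen inequality for the unital cp map $K^{-1}\tr_R$ yields
 \begin{align*}
  K^{-1}\tr_RH\leq\log\bigl((K^{-1}+K^{\epsilon-1})\omega_E\bigr)-\log(K^{\epsilon-1}\omega_E)
  =\log(1+K^{-\epsilon})\eins\leq2K^{-\epsilon}\eins.
 \end{align*}
 2) Write $p=V^\ast\phi_KV$ with a Stinespring isometry $V$ of $\cR$. Since $V$ and $q$ act on different systems,
 $\|qp\|^2\leq\|\phi_Kq^2\phi_K\|\leq\|\phi_Kq\phi_K\|=\|\tr_Rq\|/K$.
\end{proof}

The third ingredient carries approximate orthogonality from the outputs of a memoryless channel back to its
input. Its first case is a blowing-up statement. It is of the kind used in recent strong converse proofs, which
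approximate the projection onto the range of a tensor power of an isometry by polynomials, and we claim no
novelty for that idea. The second case needs no relation between the blocklength and the decay of the overlap,
and this is what Theorem \ref{thm:main}.2) requires. The representation of bilinear maps used in the proof is
that of Christensen and Sinclair \cite{christensen87}.

\begin{lemma}\label{lem:interpolation}
 Let $\cJ\in\cC(\hr_{A'},\hr_{BE})$ have the marginal channels $\cN$ to $B$ and $\cE$ to $E$. For each $l$, let
 $p_l$ on $\hr_{R_l}\otimes\hr_B^{\otimes l}$ and $q_l$ on $\hr_{R_l}\otimes\hr_E^{\otimes l}$ have norm at most
 one. Put
 \begin{align*}
  \kappa_l:=\|q_lp_l\|,\qquad P_l:=(\cN^\ast)^{\otimes l}(p_l),\qquad Q_l:=(\cE^\ast)^{\otimes l}(q_l).
 \end{align*}
 Then $\|Q_lP_l\|\rightarrow0$ in each of the following cases.
 \begin{enumerate}
  \item $\kappa_l\leq2^{-cl}$ for some $c>0$ and all large $l$.
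  \item $\kappa_l\rightarrow0$, and the Choi matrix of $\cJ$ is positive definite.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Let $V_B:\hr_{A'}\rightarrow\hr_B\otimes\cK_B$ and $V_E:\hr_{A'}\rightarrow\hr_E\otimes\cK_E$ be Stinespring
 isometries of $\cN$ and $\cE$. For an operator $Z:\hr_B\otimes\cK_B\rightarrow\hr_E\otimes\cK_E$, define a linear
 map $\Lambda_Z:\cL(\hr_{BE})\rightarrow\cL(\hr_{A'})$ by
 \begin{align*}
  \Lambda_Z(b\otimes e):=V_E^\ast\,e\,Z\,b\,V_B.
 \end{align*}
 Expanding $p_l$ and $q_l$ in product operators shows that
 \begin{align*}
  h_l(Z):=\Lambda_Z^{\otimes l}(q_lp_l)=(V_E^\ast)^{\otimes l}\,q_l\,Z^{\otimes l}\,p_l\,V_B^{\otimes l}.
 \end{align*}
 The two expressions give two bounds, and the second identifies the value at $U:=V_EV_B^\ast$:
 \begin{align}
  \|h_l(Z)\|\leq\kappa_l\|\Lambda_Z\|_{cb}^l,\qquad\|h_l(Z)\|\leq\|Z\|^l,\qquad h_l(U)=Q_lP_l. \label{two_bounds}
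 \end{align}

 In each case we will find an affine map $z\mapsto Z(z)$ on some $\bbC^r$, an open convex set $O\subset\bbC^r$, and
 a nonempty open subset $O'$ of $\bbR^r$ contained in $O$, such that
 \begin{align}
  \|Z(z)\|\leq1\ \text{ on }O,\qquad U\in Z(O),\qquad\|h_l(Z(z))\|\rightarrow0\ \text{ on }O'. \label{goal}
 \end{align}
 This suffices. Choose unit vectors with $\langle\xi_l,h_l(U)\xi_l'\rangle=\|Q_lP_l\|$. The polynomials
 $z\mapsto\langle\xi_l,h_l(Z(z))\xi_l'\rangle$ are bounded by one on $O$. By Montel's theorem, each subsequence has
 a further subsequence which converges on $O$ to a holomorphic function. This function vanishes on $O'$, hence on
 $O$. Thus $\|Q_lP_l\|\rightarrow0$.

 In case 1), take for both $V_B$ and $V_E$ one Stinespring isometry of $\cJ$. Then $U$ is a projection and
 $\Lambda_{\eins}=\cJ^\ast$. Let $Z(z):=U+z(\eins-U)$, and let $O$ be the unit disc. For real $0<z<1$ we have
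 $\|\Lambda_{Z(z)}\|_{cb}\leq1+(1-z)\|\Lambda_U\|_{cb}$. This is less than $2^c$ on an interval $O'$ next to $1$, so
 (\ref{goal}) follows from (\ref{two_bounds}).

 In case 2), take $V_B$ and $V_E$ minimal. The vectors $bV_Ba$ then span $\hr_B\otimes\cK_B$, and the vectors
 $eV_Ea$ span $\hr_E\otimes\cK_E$. Hence $Z\mapsto\Lambda_Z$ is injective. The Choi matrices of $\cN$ and $\cE$
 are positive definite, so $\dim\cK_B=\dim\hr_{A'B}$ and $\dim\cK_E=\dim\hr_{A'E}$. The space of operators $Z$ and
 the space of linear maps $\cL(\hr_{BE})\rightarrow\cL(\hr_{A'})$ thus both have dimension $(\dim\hr_{A'BE})^2$,
 and $Z\mapsto\Lambda_Z$ is a bijection. We need two properties of it.

 First, suppose that
 \begin{align}
  \Lambda_Z(b\otimes\eins)=\cN^\ast(b)\qquad\text{and}\qquad\Lambda_Z(\eins\otimes e)=\cE^\ast(e)
  \qquad\text{for all }b,e. \label{marginals}
 \end{align}
 By the spanning properties, $V_E^\ast Z=V_B^\ast$ and $ZV_B=V_E$. So $Y:=Z-U$ satisfies $V_E^\ast Y=0$ and
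 $YV_B=0$, and consequently $\|Z\|=\max\{1,\|Y\|\}$.

 Second, suppose in addition that $\Lambda_Z$ is cp, with Stinespring isometry $V$. For $\eta=\sum_ib_iV_Ba_i$ and
 $\eta'=\sum_je_jV_Ea_j'$ we have
 \begin{align*}
  \langle\eta',Z\eta\rangle=\Bigl\langle\sum_je_jVa_j',\ \sum_ib_iVa_i\Bigr\rangle.
 \end{align*}
 By (\ref{marginals}), the two vectors on the right have the norms $\|\eta'\|$ and $\|\eta\|$. Hence $\|Z\|\leq1$.

 Now write $\Lambda_U-\cJ^\ast=\Delta_1+i\Delta_2$ with Hermiticity-preserving maps $\Delta_1,\Delta_2$. Both
 $\Lambda_U$ and $\cJ^\ast$ satisfy (\ref{marginals}), so $\Delta_1$ and $\Delta_2$ vanish on all $b\otimes\eins$
 and $\eins\otimes e$. Define $Z(z)=U+Y(z)$ for $z\in\bbC^2$ by
 \begin{align*}
  \Lambda_{Z(z)}=\cJ^\ast+z_1\Delta_1+z_2\Delta_2.
 \end{align*}
 All these maps satisfy (\ref{marginals}), and $Y(1,i)=0$. For real $z$ near $0$ they are unital and cp, because
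 the Choi matrix of $\cJ$ is positive definite. For such $z$ we therefore have $\|\Lambda_{Z(z)}\|_{cb}=1$ and
 $\|Y(z)\|\leq1$.

 We claim that $\|Y(0)\|<1$. Otherwise some matrix element $y(z)$ of $Y(z)$ between unit vectors has $y(0)=1$. For
 real $z$ near $0$ we have $y(z)+y(-z)=2$ and $|y(\pm z)|\leq1$, which forces $y(z)=1$. The affine function $y$ is
 then constant on $\bbC^2$, contrary to $y(1,i)=0$.

 So the open convex set $O:=\{z:\|Y(z)\|<1\}$ contains $0$ and $(1,i)$, and $\|Z(z)\|=1$ on $O$. With $O'$ a small
 real neighborhood of $0$, (\ref{goal}) follows from (\ref{two_bounds}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:orth}]
 We first choose a channel $\cJ$ with marginals $\cN$ and $\cE$ such that, for all $l$ and $\omega$,
 \begin{align}
  I_c(R\rangle B^l,\cM^{\otimes l}(\omega))\leq I_c(R\rangle E^l,\cE^{\otimes l}(\omega)). \label{domination}
 \end{align}
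 In the case of positive rate, let $\cJ$ be the Stinespring dilation of $\cN$. Then (\ref{domination}) is Lemma
 \ref{lem:compare}.

 In the robust case, let $\tilde\cN,\tilde\cM$ be the channels of $\tilde\rho,\tilde\sigma$. With
 $\cZ(a):=(1-\delta)a+\delta\,\tr(a)\psi_{A'}$ we have $\cN=\tilde\cN\circ\cZ$ and $\cM=\tilde\cM\circ\cZ$. Let
 $\tilde V$ be a Stinespring isometry of $\tilde\cN$, and let $\tau_B,\tau_E$ be the marginals of
 $\tilde V\psi_{A'}\tilde V^\ast$. Since $\psi_{A'}$ is invertible, we may restrict the two output spaces of
 $\tilde V$ to the supports of $\tau_B$ and $\tau_E$. The channel
 \begin{align*}
  \cJ(a):=(1-\delta)\tilde Va\tilde V^\ast+\delta\,\tr(a)\,\tau_B\otimes\tau_E
 \end{align*}
 then has a positive definite Choi matrix. Its marginals are $\cN$ and $\cE:=\tilde\cN^c\circ\cZ$. Lemma
 \ref{lem:compare} for $\tilde\rho,\tilde\sigma$ and the state $\cZ^{\otimes l}(\omega)$ gives (\ref{domination}).

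 Fix $0<\epsilon<1$. Let $v_l$ be a unit eigenvector for the largest eigenvalue of $P_lP_l'P_l$, and put
 $u_l:=P_lv_l$. Write $|u_l\rangle\langle u_l|=\|u_l\|^2\omega_l$ with a state $\omega_l$. Let $q_l$ be the test
 from Lemma \ref{lem:test}.1) for $\cE^{\otimes l}(\omega_l)$, and let $p_l:=\cR_l^\ast(\phi_{K_l})$. By Lemma
 \ref{lem:test}.2), $\|q_lp_l\|\leq K_l^{-\epsilon/2}$. So one of the cases of Lemma \ref{lem:interpolation}
 applies, and $\|Q_lP_l\|\rightarrow0$. Combining (\ref{fano}), data processing, (\ref{domination}) and Lemma
 \ref{lem:test}.1), we obtain
 \begin{align*}
  2\log K_l\cdot\tr(\omega_lP_l')-1
  \leq\log K_l+I_c(R\rangle E^l,\cE^{\otimes l}(\omega_l))
  \leq\bigl(\epsilon+3\,\tr(\omega_lQ_l)\bigr)\log K_l.
 \end{align*}
 Multiply by $\|u_l\|^2\leq1$ and use $\langle u_l,Q_lu_l\rangle\leq\|Q_lP_l\|$. This gives
 \begin{align*}
  \|P_l'P_l\|^2\leq\|P_lP_l'P_l\|=\langle u_l,P_l'u_l\rangle
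  \leq\frac\epsilon2+\frac32\|Q_lP_l\|+\frac1{2\log K_l}.
 \end{align*}
 Let $l\rightarrow\infty$ and then $\epsilon\rightarrow0$.
\end{proof}

The last step is an approximate form of the familiar bound for exclusive events \cite{cabello14}.

\begin{lemma}\label{lem:gram}
 For each $l$, let $\omega_l$ be a state and let $0\leq P_{s,l}\leq\eins$, $s\in\bfS$, be operators on the same
 space. Suppose that $\|P_{s,l}P_{t,l}\|\rightarrow0$ whenever $s\sim t$. If
 $0\leq f_s\leq\liminf_l\tr(\omega_lP_{s,l})$ for all $s$, then $f\in\THB(G)$.
\end{lemma}
\begin{proof}
 Let the vector $w_l$ purify $\omega_l$, and put $v_{s,l}:=P_{s,l}w_l$. Along a subsequence, the real parts of the
 Gram matrices of these $|\bfS|+1$ vectors converge. The limit is the Gram matrix of real vectors $w,v_s$ with
 $\|w\|=1$, with $\langle v_s,v_t\rangle=0$ for $s\sim t$, and with
 $\langle w,v_s\rangle\geq\max\{f_s,\|v_s\|^2\}$. If $v_s\neq0$, then $u_s:=v_s/\|v_s\|$ satisfies
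 $\langle w,u_s\rangle^2\geq f_s$. If $v_s=0$, then $f_s=0$, and we take for $u_s$ a new orthogonal direction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, converse parts]
 It suffices to treat the connected components of $G$ separately. Indeed, given vectors as in Definition
 \ref{def:theta} for each component, take for $w$ the tensor product of their vectors $w$, and for $u_s$ the same
 product with the factor of the component of $s$ replaced by $u_s$.

 In a connected component all states have the same $A$-marginal. Let $\cN_s$ be their channels. For an
 $(l,K_l)$-protocol $\cD_l=\sum_m\cT_m\otimes\cR_m$, put
 \begin{align*}
  \omega_l:=\bigoplus_m\cT_m(\psi^{\otimes l}),\qquad
  P_{s,l}:=\bigoplus_m(\cR_m\circ\cN_s^{\otimes l})^\ast(\phi_{K_l}).
 \end{align*}
 The state $\omega_l$ does not depend on $s$, and $F(\cD_l(\rho_s^{\otimes l}),\phi_{K_l})=\tr(\omega_lP_{s,l})$.
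 For an edge $s\sim t$, apply Proposition \ref{prop:orth} to a block $m$ which attains $\|P_{s,l}P_{t,l}\|$. Under
 the hypothesis of 2), or at a positive rate, this norm tends to zero. Lemma \ref{lem:gram} completes the proof.
\end{proof}

The converse uses no property of $\omega_l$ and no bound on the number of messages. It therefore remains valid if
$A$ may choose arbitrary inputs for the channels $\cN_s^{\otimes l}$. It also allows the decoders to depend on $s$.

\section{Backward Communication and Secret Sharing}
Let $F^{(N)}(\cX)$ be defined like $F_\rightarrow(\cX)$, but for protocols with one backward message. First $A$
applies an instrument and sends the outcome. Then $B$ applies an instrument with $N$ outcomes and sends the outcome
to $A$. The parties finish with an $A\rightarrow B$ LOCC channel.

\begin{theorem}\label{thm:feedback}
 Let $\cX$ be a finite robust set of distillable states with conflict graph $G$, and let
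 $\vartheta:=\vartheta(\overline G)$. For each $N\in\bbN$,
 \begin{align*}
  1-(1-1/\vartheta)^N\leq F^{(N)}(\cX)\leq N/\vartheta.
 \end{align*}
 In particular, for $0<\epsilon<1$, the least $N$ with $F^{(N)}(\cX)\geq1-\epsilon$ lies between
 $(1-\epsilon)\vartheta$ and $\lceil\vartheta\ln(1/\epsilon)\rceil$.
\end{theorem}
\begin{proof}
 Run the protocol for the constant vector $1/\vartheta$ on $N$ separate groups of source outputs. Party $B$ names a
 run in which his decoder reported success, if there is one, and both parties keep the output of this run. The
 lower bound follows from (\ref{heralded}).

 For the upper bound, let $A$ guess the backward message uniformly at random and continue with her guess. This is a
 one-way protocol. On the event that the guess is correct, its unnormalized output is $1/N$ times the original
 output. Hence $F^{(N)}(\cX)/N\leq F_\rightarrow(\cX)=1/\vartheta$.
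\end{proof}

Now let $\{T_s\}_{s\in\bfS}$ be a finite family of nonempty subsets of a finite set of players. A \emph{scheme} for a
secret of dimension $K$ consists of a channel from $\bbC^K$ to one finite-dimensional share per player, and for each
$s$ a decoding channel from the shares in $T_s$ to $\bbC^K$. Call $f\in[0,1]^{\bfS}$ \emph{attainable} if there are
schemes with $K\rightarrow\infty$ in which the entanglement fidelity for $T_s$ has limit inferior at least $f_s$,
for each $s$.

\begin{theorem}\label{thm:sharing}
 The attainable vectors form the theta body of the graph in which $s\sim t$ if and only if $T_s\cap T_t=\emptyset$.
\end{theorem}
\begin{proof}
 For the direct part, use Lemma \ref{lem:code} and give the share $\lambda$ to a player in
 $\bigcap_{s\in\lambda}T_s$. For the converse, let $p_s:=\cR_s^\ast(\phi_K)$ for the decoder $\cR_s$ of $T_s$. Then
 $\tr_Rp_s=\eins/K$. If $s\sim t$, the two decoders act on different systems, and Lemma \ref{lem:test}.2) gives
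 $\|p_sp_t\|\leq1/K$. Apply Lemma \ref{lem:gram} to the state obtained by encoding one half of $\phi_K$.
\end{proof}

\section{Comparison with Randomization}
We show by example that the gain over randomization is unbounded, and that Theorem \ref{thm:main}.2) needs its
hypothesis. We first note that every graph $G$ occurs as a conflict graph. Give $A$ and $B$ one qubit each per link
of $G$, and put
\begin{align}
 \sigma_s:=\bigotimes_{\lambda\ni s}\phi_2\ \otimes\ \bigotimes_{\lambda\not\ni s}\frac{\eins}{4}.
 \label{graph_source}
\end{align}
Each $\sigma_s$ contains an ebit, and for non-adjacent vertices the two states have an ebit in the same place. If
$s\sim t$, no link contains both vertices. So there is a state on $ABB'$ with the marginals $\sigma_s$ on $AB$ and
$\sigma_t$ on $AB'$. Whenever two states have such a joint extension, (\ref{weak_mon}) shows that their values of
$D^{(1)}$ have a nonpositive sum for all $k$ and $\cT$, and the pair has capacity zero. Hence $G$ is the conflict
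graph of $\{\sigma_s\}_{s\in\bfS}$. By Proposition \ref{prop:robust}, it is also the conflict graph of the robust
source $\cX_G:=\{\sigma_s^{(\delta)}\}_{s\in\bfS}$ for small $\delta>0$.

For the pentagon, $\vartheta(\overline G)=\sqrt5$ \cite{lovasz79}, and therefore $F_\rightarrow(\cX_G)=1/\sqrt5$. The
stable set polytope gives only $2/5$.

\begin{example}
 For each $\epsilon>0$ there is a finite robust set $\cX$ of distillable states with
 $F_\rightarrow(\cX)\geq\frac12-\epsilon$, such that every subset $\cY\subset\cX$ with $D_\rightarrow(\cY)>0$ has
 $|\cY|\leq\epsilon|\cX|$.
\end{example}

We use graphs which are known to separate the theta body from the stable set polytope \cite{kleinberg98}. Fix a
rational $0<\beta<1$, and let $k$ be such that $(1+\beta)k/2$ is an even integer. On $\bfS:=\{-1,1\}^k$, put $s\sim t$
if $s\cdot t=-\beta k$. The unit vectors
\begin{align*}
 w:=1\oplus0,\qquad u_s:=(1+\beta)^{-1/2}\bigl(\sqrt\beta\oplus s/\sqrt k\bigr)
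\end{align*}
in $\bbR\oplus\bbR^k$ show that $F_\rightarrow(\cX_G)\geq\beta/(1+\beta)$. A subset of positive capacity is an
independent set, that is, a binary code which avoids the even Hamming distance $(1+\beta)k/2$. By the theorem of
Frankl and R\"odl \cite{frankl87}, such a code has at most $2^{(1-c)k}$ words for large $k$, where $c=c(\beta)>0$.
Choose $\beta$ close to one and then $k$ large.

For this source, any random choice of a subset of positive capacity contains some state with probability at most
$2^{-ck}$. If $\cX_G$ is partitioned into such subsets, $B$ needs at least $ck$ bits to name the one containing the
true state. By Theorem \ref{thm:feedback}, a number of bits independent of $k$ suffices to distill unboundedly many
ebits, at rate zero, with any prescribed fidelity below one.

\begin{example}
 There is a set $\cX$ of three distillable states, not robust, with $F_\rightarrow(\cX)\geq\frac12$ and
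 $1/\vartheta(\overline G)=\frac13$.
\end{example}

Let $\tau$ be the $AB$-marginal of the vector $\frac1{\sqrt2}|000\rangle+\frac12(|110\rangle+|101\rangle)$ on $ABB'$,
which is symmetric in $B$ and $B'$. Put $\rho_s:=\tau\otimes\sigma_s$, with $\sigma_s$ from (\ref{graph_source}) for
the triangle. Each $\rho_s$ is distillable and any two have a joint extension, so $G$ is the triangle.

Party $A$ divides the copies of $\tau$ into groups of $K:=\lfloor\frac12\log l\rfloor$. In each group she tests
whether exactly one of her qubits is in the state $|1\rangle$. A test succeeds with probability $K2^{-K}$, so with
probability tending to one she can announce a successful group. Its state is the $AB$-marginal of
\begin{align*}
 \frac1{\sqrt{2K}}\sum_{k=1}^K|1_k\rangle_A\bigl(|1_k\rangle_B|0\rangle_{B'}+|0\rangle_B|1_k\rangle_{B'}\bigr),
\end{align*}
which gives fidelity at least $1/2$ with $\phi_K$ for all three states. After any sufficiently small noise $\delta>0$
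is added, the optimal worst-case fidelity is exactly $1/3$, by Proposition \ref{prop:robust} and Theorem
\ref{thm:main}.

\end{document}
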